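# Keeping a Mandate: The Price of Time Consistency in Context-Ordinal MDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Preference-based RL, maximal lotteries, time consistency, history-dependent policies

## Summary

In a Context-Ordinal MDP, future time steps vote on present decisions. A policy that is unbeaten at the initial state can lose badly when the election is held again later. We ask how much of the vote one policy can keep against every challenger after every history, and call this share its *mandate*.

When states are ranked on a scale of $k$ grades, the best mandate that can be guaranteed is $(1-o(1))/\sqrt{k}$. Attaining it requires both randomization and memory. Policies lacking either can improve on ordinary RL, with grades as rewards, by at most a logarithmic factor in the worst case.

## Contribution(s)

1. Proving that every $k$-grade Context-Ordinal MDP has a policy with mandate at least $(1-O(k^{-1/6}))/\sqrt{k}$, and that no guarantee above $1/\sqrt{k}$ is possible.
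   *Context:* Anonymous (2026) shows that local and global elections conflict. Our guarantee is independent of the horizon, the dynamics, and the numbers of states and actions.
2. Proving that Markov policies cannot guarantee more than $(1+\ln(k/2))/k$.
   *Context:* This covers the fixed points of ordinal dynamic programming under every voting rule, regularized or not.
3. Observing that cardinal RL on grades guarantees $1/k$, which is optimal among deterministic policies.
   *Context:* A fixed point of Maximal Lotteries can have mandate zero with four grades.

## Abstract

We measure how nearly a single policy can be unexploitable throughout a Context-Ordinal MDP. For preferences given by $k$ ordered grades, some policy retains a $(1-o(1))/\sqrt{k}$ share of the discounted vote against every challenger after every history, and the leading constant is optimal. For Markov policies, the optimal guarantee lies between $1/k$ and $(1+\ln(k/2))/k$. Memory therefore gives a nearly quadratic improvement, even in deterministic environments with two actions. The positive result follows from a birthday inequality for a process that repeatedly resamples the end of a trajectory. The Markov bound uses concentration of measure to force a policy around a Condorcet cycle.

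## 1 Introduction

The Context-Ordinal MDP (CO-MDP) of Anonymous (2026) compares courses of action by running them side by side and letting each time step cast a discounted vote. That work studies two solutions. The local solution elects an action at each state, but the resulting policy can be badly exploited. The global solution is a Maximal Lottery (Fishburn, 1984) over whole policies, and no challenger defeats it.

The global guarantee, however, holds only at the initial state. A user who reviews the agent halfway through a task holds a new election among the options that remain. The Sequential Tournament Paradox of Anonymous (2026) shows that an agent cannot always win all these elections. It leaves open how badly the agent must lose.

This suggests a question: *What share of the vote can one policy keep, whenever the election is called and whoever the challenger is?*

We answer it for evaluators who rank states transitively on a finite scale. The table gives the optimal worst-case guarantees for $k$ grades.

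| Policy class | Guaranteed share |
|---|---|
| Deterministic, with arbitrary memory | exactly $1/k$ |
| Randomized and Markov | between $1/k$ and $(1+\ln(k/2))/k$ |
| Randomized, with arbitrary memory | $(1-o(1))/\sqrt{k}$ |

The rate $1/k$ comes from treating grades as rewards. No choice of local voting rule improves on it by more than a logarithmic factor. A much stronger guarantee exists, but the agent must remember how it reached its current state.

## 2 Preliminaries

### 2.1 Graded Context-Ordinal MDPs

Fix $k\ge2$. A **$k$-grade CO-MDP** has finite state and action spaces, a transition kernel, a discount factor $\gamma\in(0,1)$, and a grading $g:\mathcal S\to\{0,\dots,k-1\}$. The preference function ranks any tuple of states by grade. A comparison of grades $x$ and $y$ awards the first side

$$w(x,y)=\mathbf 1[x>y]+\tfrac12\mathbf 1[x=y].$$

A *history* $h=(s_0,a_0,\dots,s_t)$ starts at any state and uses transitions of positive probability. Its length is $|h|=t$. A *policy* maps histories to distributions over actions. It is *Markov* if it depends only on $t$ and $s_t$. This includes all stationary policies.

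The **vote share** of $\pi$ against a challenger $\sigma$ after $h$ is

$$W_h(\pi,\sigma)=(1-\gamma)\sum_{t>|h|}\gamma^{t-|h|-1}\,\mathbb E\,w\big(g(S_t),g(S'_t)\big),$$

where $(S_t)$ and $(S'_t)$ are independent continuations of $h$ under $\pi$ and $\sigma$. The margin in the global election held at $h$ is $2W_h-1$.

### 2.2 Grades on a Circle

It will help to subtract the cardinal part of a vote. Define

$$K(x,y)=w(x,y)+\frac{y-x}{k}=\begin{cases}1/2,&x=y,\\ ((y-x)\bmod k)/k,&x\ne y.\end{cases}\tag{1}$$

For distinct grades, $K$ is the clockwise distance from $x$ to $y$ on a circle of circumference one. We have

$$K\ge 1/k,\qquad K(x,y)+K(y,x)=1,\qquad K(x,z)\le K(x,y)+K(y,z).$$

The triangle inequality is inherited from $w$, since the linear terms cancel.

### 2.3 Agendas

All our upper bounds use one kind of environment. An **agenda** is a finite directed graph arranged by height. Each node of positive height has two successors, possibly equal, of height one less. Each node of height zero carries an *item* $x\in\{0,\dots,k-1\}^N$.

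To obtain a deterministic two-action CO-MDP, replace each item by a cycle of $N$ states with grades $x_1,\dots,x_N$, and give all other nodes grade zero. Two rollouts from the same node enter their cycles simultaneously. As $\gamma\to1$, their vote share therefore converges, uniformly over policies and histories, to the expectation of

$$\bar w(x,y)=\frac1N\sum_{v=1}^N w(x_v,y_v)$$

over the items $x,y$ they select.

## 3 The Mandate of a Policy

### 3.1 Motivating Intuition: The Unanimous Recall

Consider four states named by their grades. At state $3$, the agent may stay or quit. Quitting leads irrevocably through $0,1,2,2,\dots$.

Suppose the agent's policy is to quit. The local election at state $3$ compares two futures:

$$\text{quit now: }0,1,2,2,\dots\qquad\quad\text{stay once: }3,0,1,2,\dots$$

Quitting now has margin $(1-\gamma)(-1+\gamma+\gamma^2)$, which is positive for $\gamma\ge0.62$. Quitting is thus a fixed point of ordinal dynamic programming under Maximal Lotteries. Yet it loses every vote to staying forever, which is another fixed point. Winning each local election does not secure even one vote in the global election.

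### 3.2 Formal Problem Definition

The **mandate** of a policy is

$$m(\pi)=\inf_h\inf_\sigma W_h(\pi,\sigma).$$

We always have $m(\pi)\le1/2$. Equality means that $\pi$ is a global Maximal Lottery after every history. In general, $1-2m(\pi)$ is its worst exploitability over all histories.

Let $V(k)$ be the infimum of $\sup_\pi m(\pi)$ over all $k$-grade CO-MDPs, with any discount factor. Define $V_{\rm Markov}(k)$ and $V_{\rm det}(k)$ by restricting $\pi$ to Markov and deterministic policies, respectively.

If one of these values exceeds $c$, then by Section 2.3 every agenda has a policy in the corresponding class with $\mathbb E\,\bar w(x,y)\ge c$ after every history, for every item $y$ still reachable.

### 3.3 The Cardinal Baseline

**Theorem 1** (Grades as Rewards)**.** *A deterministic stationary policy that maximizes the expected discounted grade from every state has mandate at least $1/k$. Moreover, $V_{\rm det}(k)=1/k$.*

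*Proof.* Such a policy exists by standard MDP theory (Puterman, 2014). By (1), $w(x,y)\ge1/k+(x-y)/k$. Optimality makes the discounted expectation of the last term nonnegative against any challenger after any history.

For the converse, take an agenda offering the $k$ items $x^j_v=(v+j)\bmod k$, with $N=k$. A deterministic policy selects some $x^j$, and $\bar w(x^j,x^{j+1})=1/k$. □

In particular, with two grades a single policy wins or ties every election.

## 4 The Value of Memory: Markov vs. History-Dependent Policies

### 4.1 The Markov Ceiling

Randomization resolves a single Condorcet cycle, so one might expect a good randomized voting rule to improve greatly on Theorem 1. But every voting rule's fixed points are stationary policies, and the next result applies to all of them.

**Theorem 2** (Markov Ceiling)**.** *For every $k\ge2$,*

$$\frac1k\le V_{\rm Markov}(k)\le\frac{1+\ln(k/2)}{k}.$$

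A Markov policy must treat a subproblem identically wherever it is offered. We find subproblems in which the policy has no support to spare against some challenger. When such a subproblem is offered beside an older option, the policy must choose it with probability close to one. Repeating this moves the policy around a cycle until it meets a challenger it has left behind. The proof is in Appendix A.1.

### 4.2 The Square-Root Guarantee

**Theorem 3** (Square-Root Mandate)**.** *For every integer $b\ge5$, every $k$-grade CO-MDP has a policy with mandate at least*

$$c_{k,b}=\frac{1-2/\sqrt b}{\sqrt k+2b+4}.$$

*Taking $b$ of order $k^{1/3}$ gives $V(k)\ge(1-O(k^{-1/6}))/\sqrt k$.*

By minimax, it suffices to answer a weighted collection of challengers placed at different histories. Our answer imitates a challenger sampled from those encountered so far. Its vote share equals the average of $K$ along a certain random sequence of grades.

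For that average to be small, the sequence must move clockwise in short steps and rarely repeat a grade. We show that these requirements conflict. Roughly, steps of length $d$ force repeats at rate $1/(2d)$, for a total cost of $d/k+1/(4d)\ge1/\sqrt k$. Appendices A.2 and A.3 give the proof.

### 4.3 The Sliding Agenda

The leading constant in Theorem 3 cannot be improved, even in a stopping problem.

**Theorem 4** (Optimality of the Square Root)**.** *For every $k\ge2$, $V(k)\le1/\sqrt k$. Consequently, $\sqrt k\,V(k)\to1$.*

*Proof.* The bound is trivial for $k\le4$, so let $k>4$ and $c<V(k)$. Fix an integer $r\ge2$, put $N=rk$, and define items

$$x^j_v=\big\lfloor ((v+j)\bmod N)/r\big\rfloor .$$

For $d\ge0$,

$$\bar w(x^{j-d},x^j)\le\kappa(d):=\frac12\Big(1-\frac dr\Big)_++\frac dN .$$

This is trivial for $d\ge N$. For $d<N$, a shift by $d$ wraps a fraction $d/N$ of the coordinates. The other coordinates weakly increase, and those among them that tie form a fraction $(1-d/r)_+$ of all coordinates.

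Let $J=N-r$. At node $j\in\{1,\dots,J\}$, the agent either takes $x^j$ or passes to node $j-1$. Node $0$ carries $x^0$. Delay nodes on the exits make this an agenda.

Take a policy securing $c$, and let $\mu_i$ be its probability of selecting $x^i$ from node $J$. Challenging it at node $j$ with $x^j$, and at node $J$ with $x^0=x^{J+r}$, gives

$$\sum_{i\le j}\mu_i\big(\kappa(j-i)-c\big)\ge0\quad(0\le j\le J),\qquad \sum_{i\le J}\mu_i\Big(\frac{J+r-i}{N}-c\Big)\ge0.\tag{2}$$

Set $q=1-2/(r\sqrt k)$. Since $\kappa(d)\ge d/N$ and $1/(1-q)\ge r$, for each $i\le J$ we have

$$\sum_{j>J}q^j\big(\kappa(j-i)-c\big)\ge\frac{q^{J+1}}{1-q}\Big(\frac{J+r-i}{N}-c\Big).$$

Weight the first inequalities in (2) by $q^j$ and the last by $q^{J+1}/(1-q)$. Summing yields

$$\Big(\sum_i\mu_iq^i\Big)\sum_{d\ge0}q^d\big(\kappa(d)-c\big)\ge0.$$

Hence

$$c\le(1-q)\frac{r+1}{4}+\frac1{(1-q)N}=\Big(1+\frac1{2r}\Big)\frac1{\sqrt k}.$$

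Let $r\to\infty$. The final assertion follows from Theorem 3. □

## 5 Related Work

The closest work is Anonymous (2026), which introduces CO-MDPs and shows that their local solutions can be severely exploitable. Those results concern the output of dynamic programming, whereas ours determine what any policy can achieve. Other work on pairwise preferences seeks a policy that wins one global comparison (Gilbert et al., 2015; Munos et al., 2024; Shani et al., 2024). Colaço Carr et al. (2026) show that stationary policies suffice when that comparison is between long-run occupancy measures in a unichain environment.

The conflict between earlier and later decisions has a long history in decision theory. Hammond (1988) derives expected utility from consistent behavior that ignores forgone branches, and Theorems 1 and 2 give a quantitative statement in that spirit. Machina (1989) and McClennen (1990) argue for letting the past influence choice. Jaffray (1998) and Nielsen & Jaffray (2006) seek plans acceptable to all of an agent's successive selves, which is the idea the mandate applies to elections. Gan & Mandal (2026) find that history dependence helps in MDPs with constraints on subprocesses. We know of no earlier determination of the optimal vote share, or of its dependence on memory.

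Our proofs borrow four techniques. Answering dual weights with a stationary distribution follows Hart & Schmeidler (1989). The answering policy uses weighted reservoir sampling (Chao, 1982). The insertion argument is a discrete analogue of the Mecke equation (Last & Penrose, 2017). Using concentration to find a configuration on which a function is nearly constant goes back to Milman (1971).

## 6 Conclusion

On a scale of $k$ grades, the best vote share that can be guaranteed after every history is asymptotically $1/\sqrt k$.

**Without Memory, Rewards Are Nearly Optimal.** Ordinary RL on grades is within a logarithmic factor of the best worst-case mandate available to any ordinal dynamic program.

**With Memory, Rewards Can Be Beaten.** The environment is fully observed and every election concerns only the future. Even so, remembering the past improves the guarantee by a factor of at least order $\sqrt k/\log k$.

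Two questions remain open. We have not closed the logarithmic gap in Theorem 2. Also, Theorem 3 proves existence without bounding the memory or computation the policy needs.

## A Proofs of Main Results

### A.1 Proof of the Markov Ceiling (Theorem 2)

The lower bound is Theorem 1. Suppose that $V_{\rm Markov}(k)>c>(1+\ln(k/2))/k$.

**1. A Universal Agenda.** For each $n$, identify $x\in\mathbb Z_k^n$ with the item having the $nk$ coordinates $(x_v+i)\bmod k$, for $v\le n$ and $i\in\mathbb Z_k$. Then

$$\bar w(x,y)=\frac1n\sum_vK(x_v,y_v).$$

Place all these items at height zero. The nodes of height $j+1$ are all ordered pairs of nodes of height $j$, with the two entries as successors. Write $Y_s$ for the set of items reachable from $s$.

Truncate at height $T$ and take a Markov policy securing $c$. Every node of height $j$ is reachable from height $T$, and only at time $T-j$. The policy thus assigns one lottery $\mu_s$ over items to each node, with

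$$\mu_{(s,s')}\in\operatorname{conv}\{\mu_s,\mu_{s'}\},\qquad \mathbb E_{x\sim\mu_s}\bar w(x,y)\ge c\quad(y\in Y_s).\tag{3}$$

Letting $T\to\infty$ along a diagonal subsequence gives lotteries satisfying (3) at all heights.

Replacing $s$ by $(s,s)$ changes neither $Y_s$ nor $\mu_s$. Any two nodes therefore have a *join* $s\vee s'$, whose reachable set is $Y_s\cup Y_{s'}$ and whose lottery is a mixture of $\mu_s$ and $\mu_{s'}$.

**2. Making All Positions on a Cycle Alike.** For a node $s$ and any $y\in\mathbb Z_k^n$, draw $x\sim\mu_s$ and a uniform coordinate $v$. Put $D=(y_v-x_v)\bmod k$ and define the *profile*

$$p(s,y)=(\theta,\ell)=\big(\Pr(D=0),\,\mathbb ED\big).$$

The share of $\mu_s$ against $y$ is $\theta/2+\ell/k$. With $\delta$ denoting normalized Hamming distance, set

$$e_n(y,p)=\inf_s\big\{\delta(y,Y_s)+\|p(s,y)-p\|_1\big\},\qquad p\in[0,1]\times[0,k].$$

These functions are uniformly bounded and 1-Lipschitz in $p$. Changing one coordinate of $y$ changes $e_n$ by at most $(k+1)/n$. For uniform $y$, the Efron–Stein inequality (Boucheron et al., 2013) therefore gives $\operatorname{Var}e_n(y,p)\le(k+1)^2/n$.

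By Arzelà–Ascoli, pass to a subsequence on which $\mathbb E_y e_n(y,\cdot)$ converges uniformly to a function $e$. Write $y+j$ for adding $j$ to every coordinate, which preserves the uniform distribution. Chebyshev's inequality, with a union bound over $j$ and a finite net of profiles, gives points $y_n$ such that

$$\sup_p|e_n(y_n+j,p)-e(p)|\to0\qquad\text{for every }j\in\mathbb Z_k.$$

Let $\Gamma=\{p:e(p)=0\}$, a compact set. Say that a sequence of nodes $(s_n)$ *offers* $j$ if $\delta(y_n+j,Y_{s_n})\to0$. For every $j$, the last display implies:

- **(i)** Each $p\in\Gamma$ is the limit of $p(s_n,y_n+j)$ for some sequence offering $j$.
- **(ii)** If $(s_n)$ offers $j$, every limit point of $p(s_n,y_n+j)$ lies in $\Gamma$.

Taking $s_n=y_n$ in (ii) shows that $(1,0)\in\Gamma$. By (i) and (3), $\theta/2+\ell/k\ge c$ throughout $\Gamma$.

**3. An Extremal Profile.** For $1\le M<ck$, define

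$$R(M)=\max\Big\{\frac{M-\ell}{\theta}:(\theta,\ell)\in\Gamma,\ \ell\le M\Big\}.$$

On this compact set, $\theta\ge2(ck-\ell)/k>0$. So the maximum exists, and $1\le R(M)\le k/2$.

Suppose that for every $M$ some maximizer has $M-\ell\le1$. That maximizer has $1/\theta\ge R(M)$, so for $0<\eta<ck-M$,

$$R(M+\eta)\ge R(M)+\eta/\theta\ge(1+\eta)R(M).$$

Iterating with small $\eta$ gives $R(M)\ge \exp(M-1)$. As $M\to ck$, this contradicts $ck>1+\ln(k/2)$.

We may thus fix $M$ and a maximizer $p^*=(\theta^*,\ell^*)$ with $\beta:=M-\ell^*-1>0$. The affine function

$$\Delta(\theta,\ell)=M-\ell-R(M)\theta$$

is nonpositive on $\Gamma$ and vanishes at $p^*$.

If $p(s,y)=(\theta,\ell)$ and $p(s,y+1)=(\theta',\ell')$, then $\ell'=\ell+1-k\theta'$. Since $R(M)\le k$, it follows that $\Delta(\theta',\ell')\ge M-\ell-1$. Hence

$$p(s_n,y_n+j)\to p^*\quad\Longrightarrow\quad\liminf_n\Delta\big(p(s_n,y_n+j+1)\big)\ge\beta.\tag{4}$$

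**4. Going Around the Cycle.** By (i), choose sequences $(G_n^j)$ offering $j$ with $p(G_n^j,y_n+j)\to p^*$. Put $H_n^0=G_n^0$ and $H_n^j=G_n^j\vee H_n^{j-1}$. We show by induction that $p(H_n^j,y_n+j)\to p^*$.

Let $q_n$ be the weight this join gives to $H_n^{j-1}$. By (4) and the induction hypothesis,

$$\Delta\big(p(H_n^j,y_n+j)\big)\ge q_n\beta-o(1).$$

The sequence $(H_n^j)$ offers $j$, so by (ii) the left side has limit superior at most zero. Thus $q_n\to0$, which completes the induction.

Now (4) gives $\liminf_n\Delta(p(H_n^{k-1},y_n))\ge\beta$, because $y_n+k=y_n$. But $(H_n^{k-1})$ still offers $0$. This contradicts (ii). □

### A.2 A Birthday Inequality for Resampled Trajectories

Consider a finite tree with root $o$. Write $h\prec z$ when $h$ is a proper ancestor of the leaf $z$, and $|h|$ for the depth of $h$. Each inner node $h$ has a weight $\lambda_h\ge0$ and a distribution $y_h$ on the leaves below it. Assume $\lambda_o>0$, and put $\Lambda(z)=\sum_{h\prec z}\lambda_h$. Each leaf has a grade $f(z)\in\{0,\dots,k-1\}$.

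The **resampling process** starts with $h_0=o$ and $z_0\sim y_o$. At step $i\ge1$, it picks $h_i\prec z_{i-1}$ with probability $\lambda_{h_i}/\Lambda(z_{i-1})$ and draws $z_i\sim y_{h_i}$. It stops after the first step $n\ge1$ with $h_n=o$. This stopping time has geometric tails. Let $X_i=f(z_i)$.

**Lemma 5** (Birthday Inequality)**.** *For every integer $b\ge5$,*

$$\mathbb E\sum_{i=1}^nw(X_{i-1},X_i)\ge c_{k,b}\,\mathbb En.$$

*Proof.* The grades $X_0$ and $X_n$ are independent and identically distributed. By (1) and telescoping, the left side equals

$$C:=\mathbb E\sum_{i=1}^nK(X_{i-1},X_i).$$

The triangle inequality gives $C\ge\mathbb EK(X_0,X_n)=1/2$. Write $L=\mathbb En$.

**1. Words and Blocks.** Call a pair $(h,z)$ with $h\prec z$ a *letter*. Its depth is $|h|$ and its weight is $u(h,z)=\lambda_hy_h(z)/\Lambda(z)$. A string of letters is *admissible* if each node after the first is an ancestor of the preceding leaf.

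A *word* is an admissible string $(h_0,z_0),\dots,(h_n,z_n)$, with $n\ge1$, in which exactly the first and last letters have depth zero. Since $\lambda_{h_0}=\lambda_{h_n}$, the process generates this word with probability

$$y_o(z_n)\prod_{i=0}^{n-1}u(h_i,z_i).\tag{5}$$

*Gap* $i$ lies between letters $i-1$ and $i$, and has *cost* $K(X_{i-1},X_i)$.

A *block* is an admissible string whose first letter has positive depth and whose other letters, if any, are strictly deeper. Its node and depth are those of its first letter. Its weight $u(B)$ is the product of its letters' weights. By induction along the string, all its leaves lie below its node.

Each interior letter of a word starts a unique longest block, called *its block*. These are the *blocks of the word*, and any two are nested or disjoint. A block *fits* gap $i$ if its node is an ancestor of $z_{i-1}$ and its depth is at least $|h_i|$.

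Inserting a fitting block produces a word. Indeed, $h_i$ is an ancestor of the block's node or equal to it, and so lies above the block's last leaf. The inserted string is a block of the new word.

Conversely, take a block of a word. The node of the next letter lies above the block's last leaf and is no deeper than the block's node. It is therefore an ancestor of that node or equal to it. So deleting the block leaves a word, and the block fits the resulting gap.

These two operations are mutually inverse. By (5), inserting $B$ multiplies the probability of a word by $u(B)$.

**2. Counting Collisions.** Suppose each word is assigned finitely many *bins*. A bin is a set of blocks fitting one specified gap, and bins at the same gap are disjoint.

Call an interior letter *binned* if, after its block is deleted, that block belongs to a bin at the resulting gap. Call two adjacent blocks of a word a *collision* if, after both are deleted, they belong to the same bin at the resulting gap. We claim that

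$$(\mathbb E\,\#\text{binned})^2\le2\,(\mathbb E\,\#\text{bins})\,(\mathbb E\,\#\text{collisions}).\tag{6}$$

Let $u(A)$ be the total weight of a bin $A$. The bijection in Step 1 gives $\mathbb E\,\#\text{binned}=\mathbb E\sum_Au(A)$.

If $B$ and $B'$ fit the same gap and $B$ is at least as deep as $B'$, we can insert $B'$ and then insert $B$ immediately before it. Within a bin, such ordered pairs have total weight at least $u(A)^2/2$. The new word with its marked pair determines the old word, the gap, and both blocks. Hence $\mathbb E\,\#\text{collisions}\ge\frac12\mathbb E\sum_Au(A)^2$. Cauchy–Schwarz now proves (6).

**3. Long Blocks Are Rare.** A block is *long* if it has more than $b$ letters, and *short* otherwise. The *parent* of an interior letter, or of its block, is the last earlier letter of strictly smaller depth.

At each gap, group the long fitting blocks into nonempty bins according to the parent they would have after insertion. Every letter with a long block is then binned.

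There are at most $2n$ bins. To see this, consider a bin at gap $i$ with parent $p$. The letters strictly between $p$ and $i$ are deeper than $p$ and at least as deep as $i$. If $|h_i|>|h_p|$, then $p$ is the parent of $i$, so $i$ determines $p$. Otherwise $i$ is the first letter after $p$ of depth at most $|h_p|$, so $p$ determines $i$.

There are at most $n/b$ collisions. A collision consists of adjacent long blocks $B,B'$ with the same parent, and $B'$ determines $B$. Map the collision to the leftmost inclusion-minimal long block of the word contained in $B'$.

This map is injective. If two distinct collisions $(B,B')$ and $(D,D')$ had the same image, then, say, $D'\subsetneq B'$. The parent of $D'$ would lie in $B'$, and hence so would $D$. But $D$ contains a minimal long block to the left of $D'$, a contradiction. Minimal long blocks are disjoint, so there are at most $n/b$ of them.

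By (6),

$$\mathbb E\,\#\{\text{letters with long blocks}\}\le2L/\sqrt b.\tag{7}$$

**4. Short Expensive Blocks Are Rare.** The *extended cost* of a block in a word is the total cost of its internal gaps and its two bordering gaps. Call the block *cheap* if this is below $1/2$, and *expensive* otherwise.

A gap contributes only to the blocks containing its left letter and to the block starting at its right letter. The former are nested, so at most $b$ of them are short. Therefore

$$\mathbb E\,\#\{\text{letters with short expensive blocks}\}\le2(b+1)C.\tag{8}$$

**5. Cheap Blocks Create Collisions.** Split $C=C_1+C_2$, where $C_1$ comes from gaps of cost below $1/2$. Along consecutive gaps of total cost below $1/2$, the grades move strictly clockwise through less than half the circle. They are therefore distinct, and $K$ between the two ends equals the total cost.

Define new bins as follows. For each gap of cost $d/k<1/2$, take one bin for each of the $d-1$ grades $a$ strictly inside its clockwise arc. This bin contains the fitting blocks that start at grade $a$ and would be cheap after insertion. Every letter with a cheap block is binned, and $\mathbb E\,\#\text{bins}\le kC_1$.

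In a collision $(B,B')$, both blocks start at the same grade $a$, and the internal cost $\varepsilon$ of $B$ is below $1/2$. The gap between them costs $1/2$ if $B$ is a single letter, and $1-\varepsilon>1/2$ otherwise.

This gap determines the collision. It determines $B'$, and hence $a$. Two candidates for $B$ would be nested, so the larger would contain grade $a$ twice. That is impossible at internal cost below $1/2$.

Thus $\mathbb E\,\#\text{collisions}\le2C_2$, and (6) gives

$$\mathbb E\,\#\{\text{letters with cheap blocks}\}\le\sqrt{4kC_1C_2}\le\sqrt k\,C.\tag{9}$$

**6. Combining the Counts.** Each of the $n-1$ interior letters is counted in (7), (8), or (9). Using $1\le2C$, we obtain

$$L\le 2L/\sqrt b+(\sqrt k+2b+4)\,C,$$

which rearranges to $C\ge c_{k,b}L$. □

### A.3 Proof of the Square-Root Mandate (Theorem 3)

Write $c=c_{k,b}$. Fix an initial state $s$, and let $o$ be the history consisting of $s$ alone.

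**1. Reduction to Weighted Challengers.** Represent a policy by its probabilities $\pi(h)$ of reaching each history from $s$. These vectors form a convex set that is compact in the product topology. Mixtures of policies, and procedures with private random memory, give vectors in this same set: use their conditional action probabilities given the history.

For each $h$ and $\sigma$, the function

$$F_{h,\sigma}(\pi)=\pi(h)\big(W_h(\pi,\sigma)-c\big)$$

is linear in this vector. It is continuous because the discounted series converges uniformly.

We seek a policy making all these functions nonnegative. By compactness, it suffices to treat finitely many, and we may include one with $h=o$. By the minimax theorem, it then suffices to show that each nonnegative combination of them has a nonnegative maximum. By continuity, we may assume all coefficients are positive.

Challengers at the same history can be merged by mixing. We are therefore given finitely supported weights $\alpha_h\ge0$, with $\alpha_o>0$, and challengers $\sigma_h$. We must find $\pi$ with $\sum_h\alpha_hF_{h,\sigma_h}(\pi)\ge0$.

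**2. The Reservoir Policy.** Put $\lambda_h=\alpha_h\gamma^{-|h|}$, and let $\Lambda_h$ be the sum of these weights over all prefixes of $h$, including $h$. On reaching $h$, the agent adopts $\sigma_h$ as its plan with probability $\lambda_h/\Lambda_h$. Otherwise it keeps its current plan. It then acts according to that plan. Call the resulting policy $\pi$.

Fix $t\ge1$ and consider the tree of histories from $s$ of length at most $t$. Let $y_h$ be the distribution of the leaf reached from $h$ under $\sigma_h$, and let $f(z)$ be the grade of the last state of $z$. Use the notation of Appendix A.2.

The probability of reaching $z$ with the last adoption before time $t$ occurring at $h$ is

$$\pi(h)\,\frac{\lambda_h}{\Lambda_h}\,y_h(z)\prod_{h'}\Big(1-\frac{\lambda_{h'}}{\Lambda_{h'}}\Big)=\frac{\lambda_h\pi(h)y_h(z)}{\Lambda(z)},$$

where the product runs over the histories strictly between $h$ and $z$, and telescopes. Summing over $h$ gives

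$$\Lambda(z)\pi(z)=\sum_{h\prec z}\lambda_h\pi(h)y_h(z).\tag{10}$$

**3. Connection to the Resampling Process.** Let $U(z)$ be the expected number of indices $0\le i<n$ with $z_i=z$. It satisfies

$$U(z')=y_o(z')+\sum_{o\ne h\prec z'}\lambda_hy_h(z')\sum_{z\succ h}\frac{U(z)}{\Lambda(z)}.$$

This system has a unique solution, because each step is the last with probability bounded away from zero. By (10), the solution is $U(z)=\Lambda(z)\pi(z)/\lambda_o$.

For $z,z'\succ h$, the expected number of steps with $(z_{i-1},h_i,z_i)=(z,h,z')$ is therefore $\lambda_h\pi(z)y_h(z')/\lambda_o$. Lemma 5 now states that

$$E_t:=\sum_{|h|<t}\lambda_h\sum_{z,z'\succ h}\pi(z)y_h(z')\big(w(f(z),f(z'))-c\big)\ge0.$$

The policy $\pi$ does not depend on $t$. By the choice of $\lambda_h$,

$$\sum_h\alpha_hF_{h,\sigma_h}(\pi)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}E_t\ge0,$$

as Step 1 required.

**4. Histories of Probability Zero.** For each state $s$, we now have a policy $\pi^s$ that secures $c$ after every history it reaches from $s$ with positive probability. Follow $\pi^{s_0}$ from the initial state. Whenever the history contains an action to which the current policy assigned probability zero, restart with $\pi^{s'}$ at the next state $s'$.

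After any history, the continuation of this policy is the continuation of some $\pi^s$ from a history it reaches with positive probability. Its mandate is therefore at least $c$. □
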